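\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\title{On the Limits of the de la Garza Phenomenon\\ in Composed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang (2010) showed that in many nonlinear models with one design variable and $p$ parameters, every design is dominated in the Loewner ordering by one with at most $p$ support points. How far can this be extended? We prove a product rule: under finiteness and rank conditions, composing two models multiplies numbers of support points, while the numbers of parameters only add. This and related arguments give four results. (i) A polynomial of degree $a$ in a polynomial of degree $b$ has $a+b$ parameters and needs exactly $ab+1$ points in the worst case. (ii) With a trigonometric inner polynomial and $a,b\geq2$, there are $a+2b$ parameters, and on an open set of parameter values every locally $D$-optimal design has exactly $2ab$ points. For $a=b$ and an explicit parameter value, $D$-efficiency $1-\epsilon$ takes order $p/\epsilon$ points when $1/p\leq\epsilon\leq1/2$. (iii) A generalized linear model with a polynomial predictor of degree $d$ and a smooth positive intensity on $\R$ needs at least $\lfloor3d/2\rfloor+1$ points in the worst case, unless the reciprocal intensity is a polynomial of degree at most two. This is the exact number for Poisson regression. For the logit, probit and complementary log-log links the number is $2d$ or $2d+1$. (iv) A logistic model built from iterated quadratics can need at least $p(p-1)/2+1$ points, within $p-1$ of Carath\'eodory's bound.
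\end{abstract}

\section{Introduction}

The search for an optimal design becomes much easier once the number of support points is known to be small. For a model with $p$ parameters, Carath\'eodory's theorem allows $p(p+1)/2$ points, while estimability requires $p$. For polynomial regression, de la Garza (1954) proved that $p$ points are enough. In nonlinear models the answer may depend on the parameter value. Throughout, optimality means local optimality at a given value.

Building on Yang and Stufken (2009), Yang (2010) established the de la Garza phenomenon for a wide range of nonlinear models with one design variable. His conditions were relaxed and reinterpreted by Dette and Melas (2011), Yang and Stufken (2012), and Dette and Schorning (2013). All of these results are upper bounds on the support size.

Less is known in the other direction. One extra point occurs in some binary models with two parameters (Ford, Torsney, and Wu, 1992) or with a quadratic predictor (Wu and Stufken, 2014). Arbitrarily large supports occur for Bayesian and maximin criteria (Braess and Dette, 2007), but those involve many information matrices at once. Two questions are thus left by Yang (2010). First, how much can Carath\'eodory's bound be improved for models in one variable that are assembled from familiar parts? Second, for the quadratic Poisson model his Theorem 10 allows four points for three parameters, and his Remark 6 warns that the auxiliary function used in the proof may add points needlessly. Is the fourth point needed, and what happens in higher degree?

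We address both questions by studying composed models, in which the design variable acts through an inner function $h(x)$. The Emax-PK1 model of Fang and Hedayat (2008), treated by Yang, has this form with a monotone $h$. When $h$ is not monotone, the outer model selects certain levels of $h$, and the inner model can force the design to use every point at each of those levels. As a result, composing two polynomial models, each having the de la Garza property, can require about $p^2/4$ points. With a trigonometric inner polynomial the same happens for $D$-optimality, and we determine the order of the efficiency lost by much smaller designs. Similar reasoning gives the exact worst-case support size for Poisson regression of every degree, and shows that Yang's fourth point is needed. We know of no earlier quadratic lower bounds for such models, nor of corresponding results for generalized linear models of arbitrary degree.

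The closest ideas come from experiments with several factors. Product designs for additive models are treated by Schwabe (1996). Dette, Liu, and Yue (2020) condition on the level sets of a function to obtain necessary conditions for admissibility, and upper bounds in product form. Yang, Zhang, and Huang (2011) find designs for multi-factor binary models on two levels of the predictor. Here there is only one factor, and the product is a lower bound.

Section 2 describes the strategy, and Section 3 proves the product rule. Section 4 gives the applications and Section 5 a short discussion. The longer proofs are in the Appendix.

\section{The strategy}

Let $\X$ be a compact design region. A design $\xi=\{(x_i,\omega_i)\}$ is a probability measure on $\X$ with finite support. Its information matrix is
\begin{equation}\label{info}
I_\xi=\sum_i\omega_i f(x_i)f(x_i)^T,
\end{equation}
where $f:\X\to\R^p$ is continuous and depends on the parameter $\theta$. For a mean function $\eta(x,\theta)$ with i.i.d.\ normal errors, $f=\partial\eta/\partial\theta$. Let $V$ be the linear span of the components of $f$.

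We say that $\xi^*$ \emph{dominates} $\xi$ if $I_{\xi^*}\geq I_\xi$ in the Loewner ordering. Let $N(\theta)$ be the least $n$ such that every design is dominated by one with at most $n$ support points. The de la Garza phenomenon is the statement $N(\theta)\leq p$. A design is \emph{rigid} if no other design dominates it. These notions, like $D$-optimality, do not depend on the basis chosen for $V$.

We use the equivalence theorem of Kiefer and Wolfowitz (1960). A design $\xi$ with nonsingular $I_\xi$ is $D$-optimal if and only if its variance function $f^TI_\xi^{-1}f$ is at most $p$ on $\X$. All $D$-optimal designs then have the same information matrix, and are supported where the variance function equals $p$. Since a design dominating a $D$-optimal design is itself $D$-optimal, a lower bound on the support size of all $D$-optimal designs is also a lower bound on $N(\theta)$.

Yang's upper bounds are obtained by choosing to match most entries of the information matrix. Our lower bounds are obtained by showing that many entries have to be matched. The underlying fact is that
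\begin{equation}\label{zero}
D\geq0\ \text{ and }\ RDR^T=0\quad\text{imply}\quad RD=0.
\end{equation}
If a design cannot be improved for a submodel, then a dominating design must reproduce all cross moments between that submodel and the full model. The number of these moments is a product of two dimensions.

\section{The approach}

\subsection{Preliminary results}

The first lemma is standard; see Karlin and Studden (1966) and Pukelsheim (2006, Chapter 10). We use it for upper bounds.

\begin{Lemma}\label{upper}
\begin{itemize}
\item[(a)] Every design is dominated by a design supported on the maximizers of $f^TAf$, for some nonzero matrix $A\geq0$.
\item[(b)] Let $\X$ be an interval, and let $1/\lambda$ be a polynomial of degree at most $2d$ that is positive on $\X$. If every function in $V$ is $\sqrt\lambda$ times a polynomial of degree at most $d$, then $N(\theta)\leq d+1$.
\end{itemize}
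\end{Lemma}

\begin{proof}
(a) The set of information matrices is compact and convex. Among the designs dominating the given one, choose $\xi$ with $\tr I_\xi$ largest. Then the open convex set $\{I_\xi+D:D>0\}$ contains no information matrix. Separation gives a nonzero $A\geq0$ with $f(x)^TAf(x)\leq\tr(AI_\xi)$ for all $x$. Averaging over $\xi$ shows that equality holds on its support.

(b) If $\xi$ has more than $d+1$ points, let $\mu$ be the Gauss quadrature rule with $d+1$ nodes for the measure $\lambda\xi$. It preserves the integrals of polynomials of degree at most $2d$. Hence $\mu/\lambda$ has mass one and the same information matrix as $\xi$.
\end{proof}

For the next lemma we regard designs as measures on the compact set $\F=f(\X)\subset\R^p$, and write $N(\F)$ for $N(\theta)$.

\begin{Lemma}\label{limit}
Let compact sets $\F_k$ converge in the Hausdorff metric to a compact set $\F$ that spans $\R^p$.
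\begin{itemize}
\item[(a)] If $N(\F_k)\leq n$ for all $k$, then $N(\F)\leq n$.
\item[(b)] If each $\F_k$ has a $D$-optimal design with at most $n$ points, then so does $\F$.
\end{itemize}
\end{Lemma}

\begin{proof}
Any design $\xi$ on $\F$ is a limit of designs $\xi_k$ on $\F_k$. For (a), dominate $\xi_k$ by a design with at most $n$ points, and pass to a subsequence along which the points and weights converge. The limit dominates $\xi$. For (b), take $\xi$ to be $D$-optimal and argue in the same way with determinants.
\end{proof}

In particular, either kind of lower bound, once proved at one parameter value, holds in a neighborhood of that value.

\subsection{The main tool}

Let $h:\X\to\R$ be continuous, and let $u=(u_1,\ldots,u_m)^T$ be continuous on $h(\X)$ and not identically zero. In applications, $h$ is the inner function and $u$ is the regression vector of the outer model. For a level $t$, let $r(t)$ be the dimension of the span of $\{f(x):h(x)=t\}$.

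\begin{Theorem}[Product rule]\label{product}
Suppose that $u_1\circ h,\ldots,u_m\circ h$ belong to $V$. Let $A$ be positive definite, and let $S$ be the set of maximizers of $u^TAu$ on $h(\X)$. Assume that $h^{-1}(S)$ is finite. Let $S'\subseteq S$ be such that the vectors $u(t)$, $t\in S'$, are linearly independent. Then
\begin{equation}\label{rule}
N(\theta)\geq\sum_{t\in S'}r(t).
\end{equation}
If $S'=S$ and $r(t)=|h^{-1}(t)|$ for all $t\in S$, then every design on $h^{-1}(S)$ is rigid.
\end{Theorem}

\begin{proof}
Write $u\circ h=Rf$. Let $\xi$ be supported on $h^{-1}(S)$, and suppose that $D=I_{\xi^*}-I_\xi\geq0$. Then
\[
0\leq\tr(ARDR^T)=\int (u^TAu)\circ h\,d\xi^*-\max_{h(\X)}u^TAu\leq0.
\]
Thus $\xi^*$ is also supported on $h^{-1}(S)$, and $RDR^T=0$ because $A$ is positive definite. Put $Z(x)=u(h(x))f(x)^T$. By (\ref{zero}),
\begin{equation}\label{cross}
\int Z\,d\xi^*=\int Z\,d\xi.
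\end{equation}

Let $n$ be the dimension of the span of the matrices $Z(x)$, $x\in h^{-1}(S)$. Those belonging to a level $t$ span a space of dimension $r(t)$. For $t\in S'$ these spaces form a direct sum, so $n\geq\sum_{t\in S'}r(t)$.

The cone generated by these $Z(x)$ has nonempty interior in their span. It is therefore not covered by the finitely many subspaces spanned by $n-1$ of them. After rescaling, we obtain a design $\xi$ on $h^{-1}(S)$ for which $\int Z\,d\xi$ lies in none of these subspaces. By (\ref{cross}), every design dominating $\xi$ has at least $n$ points.

Under the final assumptions, all the $Z(x)$, $x\in h^{-1}(S)$, are linearly independent. Then (\ref{cross}) gives $\xi^*=\xi$.
\end{proof}

\begin{Remark}\label{choice}
Two choices of $A$ will be used. If $u_1,\ldots,u_m$ are linearly independent, the inverse of the $D$-optimal information matrix of the outer model gives a set $S'$ of size $m$. If $u=(1,t,\ldots,t^a)^T$, every polynomial $P$ of exact degree $2a$ that is positive on $\R$ equals $u^TAu$ for some positive definite $A$. Indeed, $P-\delta u^Tu$ is nonnegative for small $\delta>0$, and hence is a sum of squares.
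\end{Remark}

\section{Applications}

Let $T_b$ be the Chebyshev polynomial, $T_b(\cos y)=\cos by$. On $[-1,1]$ it takes each value in $(-1,1)$ exactly $b$ times. It takes the values $\pm1$ at $b+1$ points in total, and the value $1$ at $\lfloor b/2\rfloor+1$ of them.

\subsection{Composed polynomial models}

For $a,b\geq1$ and $x\in[-1,1]$, consider the model with i.i.d.\ normal errors and
\begin{equation}\label{polymodel}
\eta(x,\theta)=g(h(x)),\qquad g(t)=\sum_{i=0}^a\alpha_it^i,\qquad h(x)=T_b(x)+\sum_{j=1}^{b-1}\beta_jx^j.
\end{equation}
The constant and leading coefficients of $h$ are fixed because an affine change of $h$ can be absorbed into $g$. There are $p=a+b$ parameters.

\begin{Theorem}\label{poly}
Under model (\ref{polymodel}), $N(\theta)\leq ab+1$ for all $\theta$. Equality holds in a neighborhood of every $\theta$ for which $h=T_b$ and $g'(1)g'(-1)\neq0$.
\end{Theorem}

\begin{proof}
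The space $V$ is spanned by $h^i$, $0\leq i\leq a$, and $g'(h)x^j$, $1\leq j<b$. These polynomials have degree at most $ab$, so Lemma \ref{upper}(b) gives the upper bound. When $g$ is not constant their degrees are distinct, so they are linearly independent.

Now let $h=T_b$ and $g'(\pm1)\neq0$. Choose distinct $t_1,\ldots,t_{a-1}\in(-1,1)$ at which $g'\neq0$. For small $\delta>0$, the polynomial
\[
P(t)=1-\delta(1-t^2)\prod_{i=1}^{a-1}(t-t_i)^2
\]
has degree $2a$ and is positive on $\R$. Its set of maximizers on $[-1,1]$ is $S=\{-1,t_1,\ldots,t_{a-1},1\}$. By Remark \ref{choice}, Theorem \ref{product} applies with $u=(1,t,\ldots,t^a)^T$ and $S'=S$.

For $t\in S$, the set $h^{-1}(t)$ has at most $b$ points, and $g'(h)$ is a nonzero constant on it. Since $V$ contains $g'(h)x^j$ for $0\leq j<b$, we get $r(t)=|h^{-1}(t)|$. Hence every design on the $(a-1)b+(b+1)=ab+1$ points of $h^{-1}(S)$ is rigid. Lemma \ref{limit}(a) extends the lower bound to a neighborhood.
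\end{proof}

\begin{Remark}
For $|a-b|\leq1$, the number $ab+1$ equals $\lfloor p^2/4\rfloor+1$. It is the bound that Theorem 8 of Yang (2010) gives for an unrestricted polynomial of degree $ab$. Thus reducing the number of parameters from $ab+1$ to $a+b$ saves no support points in the worst case. Each rigid design $\xi$ with $ab+1$ points in the proof is the unique $E$-optimal design for the linear reparametrization by the fixed matrix $I_\xi^{1/2}$, because a design that does at least as well must dominate $\xi$.
\end{Remark}

\subsection{Models with a periodic inner function}

The product also appears under $D$-optimality. Let $a,b\geq2$, let $\X$ be the circle $\R/2\pi\mathbb{Z}$, and keep $g$ and the errors as in (\ref{polymodel}). Put
\begin{equation}\label{trigmodel}
\eta(x,\theta)=g(h(x)),\qquad h(x)=\cos bx+\gamma_b\sin bx+\sum_{j=1}^{b-1}(\beta_j\cos jx+\gamma_j\sin jx).
\end{equation}
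This describes an unknown periodic signal observed through an unknown polynomial response curve. There are $p=a+2b$ parameters. Let $\theta^0$ be the value at which $g(t)=t$ and $h(x)=\cos bx$. The $D$-efficiency of $\xi$ is $(\det I_\xi/\det I_{\xi^*})^{1/p}$, where $\xi^*$ is $D$-optimal.

\begin{Theorem}\label{trig}
Under model (\ref{trigmodel}) the following hold.
\begin{itemize}
\item[(a)] At $\theta^0$ the $D$-optimal design is unique. For all $\theta$ in a neighborhood of $\theta^0$, every $D$-optimal design has exactly $2ab$ support points.
\item[(b)] Let $e_n$ be the largest $D$-efficiency at $\theta^0$ of a design with at most $n$ points. There is an absolute constant $c>0$ such that, for all $n\geq p$,
\[
\exp\Big(-\frac pn\Big)\leq e_n\leq\exp\Big(-\frac{c\,ab}{pn}+\frac1p\Big).
\]
\end{itemize}
\end{Theorem}

The proof is in the Appendix. For $a=b$ and $1/p\leq\epsilon\leq1/2$, part (b) shows that efficiency $1-\epsilon$ requires at least $cp/(27\epsilon)$ points, and that $\lceil p/\epsilon\rceil$ points suffice. In particular, the efficiency of designs with $O(p)$ points stays bounded away from one as $p\to\infty$.

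\subsection{Generalized linear models with polynomial terms}

Consider a generalized linear model with predictor $q(x)=\theta_0+\theta_1x+\cdots+\theta_dx^d$, $d\geq1$, on a compact interval. Its information matrix is (\ref{info}) with
\begin{equation}\label{glm}
f(x)=\sqrt{w(q(x))}\,(1,x,\ldots,x^d)^T.
\end{equation}
The intensity $w$ is determined by the link and the response distribution. Put $v=1/w$ and $N_d(w)=\max_\theta N(\theta)$. An affine change of $x$ shows that $N_d(w)$ does not depend on the interval, which we take to be $[-1,1]$. The outer model is now the straight-line model $u(t)=\sqrt{w(t)}\,(1,t)^T$, and the inner function is $q$.

\begin{Theorem}\label{gap}
Let $w$ be positive and three times continuously differentiable on $\R$. If $v$ is a polynomial of degree at most two, then $N_d(w)=d+1$. Otherwise,
\[
\lfloor3d/2\rfloor+1\leq N_d(w)\leq2d+1.
\]
\end{Theorem}

\begin{proof}
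The first statement follows from Lemma \ref{upper}(b) and the fact that a nonsingular design has at least $d+1$ points.

For the upper bound, Lemma \ref{upper}(a) reduces us to designs supported where $w(q)P=1$, for a polynomial $P$ of degree at most $2d$. There the vectors $w(q(x))(1,x,\ldots,x^{2d})$ lie in an affine hyperplane of $\R^{2d+1}$. By Carath\'eodory's theorem, $2d+1$ points reproduce the information matrix.

For the lower bound, put $E=2vv''-(v')^2=4v^{3/2}(\sqrt v)''$. A positive concave function on $\R$ is constant, so the open set $O=\{E>0\}$ is not empty. Suppose that $v'''=0$ on $O$. Since $E'=2vv'''$, the function $E$ is then a positive constant on each component of $O$, so no component has a finite endpoint. This gives $O=\R$ and makes $v$ quadratic, contrary to assumption. Hence there is a $t_0$ with $E(t_0)>0$ and $v'''(t_0)\neq0$.

Let $\delta\neq0$ be small, with sign opposite to that of $v'''(t_0)$, and take $q=t_0+\delta T_d$. Let $Q$ be the quadratic that agrees with $v$ at $t_0+\delta$, and with $v$ and $v'$ at $t_0$. For $t$ in the range of $q$, the interpolation error is
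\[
v(t)-Q(t)=\tfrac16v'''(\zeta)(t-t_0-\delta)(t-t_0)^2\geq0,
\]
where $\zeta$ lies in the same range. Equality holds only on $S=\{t_0,t_0+\delta\}$.

As $\delta\to0$, $Q$ tends to the second-order Taylor polynomial of $v$ at $t_0$, whose discriminant is $-E(t_0)<0$. So for small $\delta$ we have $wQ=u^TAu$ with $A$ positive definite, and $S$ is its set of maximizers. The two levels have $d$ and $\lfloor d/2\rfloor+1$ preimages. The vectors (\ref{glm}) at any $d+1$ distinct points are linearly independent, so Theorem \ref{product} gives the bound.
\end{proof}

Within this class of intensities, and for $d\geq2$, the de la Garza phenomenon therefore holds for all $\theta$ exactly when $1/w$ is a polynomial of degree at most two. The lower bound of Theorem \ref{gap} is attained by the loglinear model.

\begin{Theorem}\label{poisson}
For Poisson regression, $w(t)=e^t$, we have $N(\theta)\leq d+\lfloor d_0/2\rfloor+1$, where $d_0$ is the degree of $q$ (zero for constant $q$). Moreover, $N_d(w)=\lfloor3d/2\rfloor+1$. On a nonempty open set of parameter values, every $D$-optimal design has exactly $\lfloor3d/2\rfloor+1$ support points.
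\end{Theorem}

\begin{proof}
For constant $q$, use Lemma \ref{upper}(b). Otherwise, let $P\neq0$ have degree at most $2d$, and suppose that $e^qP$ has $n$ maximizers. Its derivative vanishes at no fewer than $n-2$ of them, and also between any two consecutive ones. Since $P'+q'P$ is a nonzero polynomial of degree at most $2d+d_0-1$, we get $2n-3\leq2d+d_0-1$. By Lemma \ref{upper}(a) and the equivalence theorem, this bounds both $N(\theta)$ and the support size of every $D$-optimal design. Theorem \ref{gap} then gives the value of $N_d(w)$. The lower bound for $D$-optimal designs is proved in the Appendix.
\end{proof}

For $d=2$, this shows that the four points in Theorem 10 of Yang (2010) cannot in general be reduced to three, even for $D$-optimality. The usual binary models lie at the other end of the range in Theorem \ref{gap}.

\begin{Theorem}\label{binary}
Suppose that $v>0$ has a positive fourth derivative on $\R$, and that $t^2w(t)\to0$ as $|t|\to\infty$. If $q=\Lambda T_d$ with $\Lambda$ large enough, then every $D$-optimal design has at least $2d$ support points. Hence $N_d(w)\in\{2d,2d+1\}$. For the logit link, $N_2(w)=4$.
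\end{Theorem}

The proof is in the Appendix. The assumptions hold for the logit, probit and complementary log-log links, for which $v(t)$ equals, respectively,
\[
2+e^t+e^{-t},\qquad\int_0^\infty\!\!\int_0^\infty e^{t(r-s)-(r^2+s^2)/2}\,dr\,ds,\qquad\sum_{k\geq1}\frac{e^{(k-2)t}}{k!}.
\]
Each is the Laplace transform of a positive measure with mass on both sides of zero.

\subsection{An Emax model with absorption}

In the Emax-PK1 model the concentration decreases with time. After an oral dose it rises and then falls. With a sigmoid Emax response and i.i.d.\ normal errors, the model is
\begin{equation}\label{oral}
\eta(x,\theta)=\theta_0+\theta_1\sigma(h(x)),\qquad h(x)=\theta_2+\theta_3\log(e^{-\theta_4x}-e^{-\theta_5x}),
\end{equation}
where $\sigma(t)=1/(1+e^{-t})$, $\theta_1\theta_3\neq0$ and $0<\theta_4<\theta_5$. The outer model is the four-parameter logistic model, for which Yang (2010) proved the de la Garza phenomenon.

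\begin{Theorem}
Under the six-parameter model (\ref{oral}) on $[L,U]$, where $0<L<U$ and $h(L)=h(U)$, we have $N(\theta)\geq7$.
\end{Theorem}

\begin{proof}
Take $u=(1,\sigma,\sigma',t\sigma')^T$ and the first choice of $A$ in Remark \ref{choice}, so that $|S'|=4$. The function $u^TAu$ is quadratic in $t$ with coefficients rational in $e^t$, and its leading coefficient is not zero. It is therefore analytic and nonconstant, so $S$ is finite. Every level of $h$ has two preimages, except the level at peak concentration, which has one. The space $V$ contains $1$. Adding the derivatives of $\eta$ in $\theta_4$ and $\theta_5$ shows that it also contains $x\sigma'(h(x))$. Hence $r(t)=|h^{-1}(t)|$, and (\ref{rule}) gives $N(\theta)\geq2+2+2+1$.
\end{proof}

\subsection{Repeated composition}

Further compositions bring the support size close to Carath\'eodory's bound. Consider binary logistic regression on $[-2,2]$ with predictor $y_p$, where $p\geq2$ and
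\begin{equation}\label{chain}
y_1=x+\theta_1,\qquad y_{i+1}=y_i^2+\theta_{i+1},\quad i=1,\ldots,p-1.
\end{equation}

\begin{Theorem}
Under model (\ref{chain}), $N(\theta)\geq p(p-1)/2+1$ for all $\theta$ in a neighborhood of $(0,-2,\ldots,-2)$.
\end{Theorem}

\begin{proof}
Take $\theta=(0,-2,\ldots,-2)$. We have $f=\sqrt{w(y_p)}\,(G_1,\ldots,G_p)^T$, where $G_p=1$ and $G_i=2y_iG_{i+1}$. The factor $w(y_p)$ attains its maximum $1/4$ exactly on the finite set $\X_0=\{y_p=0\}$. On $\X_0$ we have $y_i=\pm\sqrt{2+y_{i+1}}\neq0$ for $i<p$, and all choices of signs occur.

Let $I^{(i)}_\xi$ be the submatrix of $I_\xi$ with indices $i,\ldots,p$. Call a design on $\X_0$ \emph{$i$-maximal} if $I_\xi^{(i)}$ is nonsingular and is maximal in the Loewner ordering among all designs on $[-2,2]$. Every design on $\X_0$ is $p$-maximal.

Let $\xi$ be $(i+1)$-maximal. Keep its distribution of $y_{i+1}$, and at each value of $y_{i+1}$ give the two signs of $y_i$ arbitrary positive probabilities. The resulting designs $\zeta$ on $\X_0$ have $I^{(i+1)}_\zeta=I^{(i+1)}_\xi$ and nonsingular $I_\zeta^{(i)}$. The new off-diagonal entries form the vector
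\[
z(\zeta)=\tfrac12\int y_iG_{i+1}\,(G_{i+1},\ldots,G_p)\,d\zeta.
\]
These vectors fill a nonempty open subset of $\R^{p-i}$, because $y_iG_{i+1}\neq0$ and $(G_{i+1},\ldots,G_p)$ spans $\R^{p-i}$ on the support of $\xi$.

Choose $\zeta^*$ with $I^{(i)}_{\zeta^*}$ maximal and $I^{(i)}_{\zeta^*}\geq I^{(i)}_\zeta$. Maximality of $\xi$ gives $I^{(i+1)}_{\zeta^*}=I^{(i+1)}_\xi$. So $\zeta^*$ is supported on $\X_0$ and is $i$-maximal, and $z(\zeta^*)=z(\zeta)$ by (\ref{zero}).

By downward induction on $i$, no nonzero polynomial in the off-diagonal entries of $I_\xi^{(i)}$ vanishes on all $i$-maximal designs. On the other hand, for designs on $\X_0$ with at most $p(p-1)/2$ points, the vectors of off-diagonal entries of $I_\xi$ lie in finitely many affine hyperplanes of $\R^{p(p-1)/2}$. Some $1$-maximal design avoids all these hyperplanes. Any design dominating it has the same information matrix and is supported on $\X_0$, so it has more than $p(p-1)/2$ points. Lemma \ref{limit}(a) completes the proof.
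\end{proof}

\section{Discussion}

Having one design variable and simple components does not ensure a small support. What matters in the results above is how often the inner function returns to the same level. Two polynomial layers can require about half of Carath\'eodory's number, and many layers can require asymptotically all of it. For the usual binary models with a polynomial predictor, no bound valid for all parameter values can save more than one point over the elementary bound $2d+1$. These are worst-case statements, and fewer points may suffice at other parameter values, as the first part of Theorem \ref{poisson} illustrates.

Three questions are not settled here. For binary models with $d\geq2$, we have decided between $2d$ and $2d+1$ only for the quadratic logit model. We have not found the largest support of a $D$-optimal design under model (\ref{polymodel}). Finally, our proof of Theorem \ref{trig}(b) gives only $c=10^{-6}$. It identifies the order of the efficiency loss, but not its size in small models.

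\section{Appendix}

Section 6.1 gives two propositions. Section 6.2 proves Theorem \ref{trig}, and Section 6.3 completes the proofs of Theorems \ref{poisson} and \ref{binary}.

\subsection{Some useful propositions}

For $j=1,\ldots,J$, let $\F_j\subset\R^{r_j}\times\R$ be a compact spanning set, with points $z=(\rho,\tau)$. Embed these sets in $\R^{r_1}\times\cdots\times\R^{r_J}\times\R$ so that they share only the last coordinate. Put $s=1/J$. The dimension of this space is $p=\sum_j(r_j+s)$.

For a design on $\F_j$, let $M$ be its information matrix of order $r_j+1$, and let $B$ be the block belonging to $\rho$. Choose a design $\nu_j$ maximizing $(\det B)^{1-s}(\det M)^s$. Denote its matrices, which are nonsingular, by $B_j$ and $M_j$. Let $C_j=\det M_j/\det B_j$ and $b_j=B_j^{-1}\int\rho\tau\,d\nu_j$, and define
\[
K_j(z)=(1-s)\rho^TB_j^{-1}\rho+s\,z^TM_j^{-1}z=\rho^TB_j^{-1}\rho+s\,(\tau-b_j^T\rho)^2/C_j.
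\]

\begin{Proposition}\label{glue}
Suppose that
\begin{itemize}
\item[(i)] $(r_j+s)C_j$ does not depend on $j$;
\item[(ii)] $K_j$ equals $r_j+s$ at no more than $r_j+1$ points of $\F_j$, and the first coordinate of $\rho$ is nonzero at each of them.
\end{itemize}
Then $\bigcup_j\F_j$ has a unique $D$-optimal design, and this design has $\sum_j(r_j+1)$ support points.
\end{Proposition}

\begin{proof}
Differentiating the logarithm of the criterion at $\nu_j$ in the direction of a one-point design gives $K_j\leq r_j+s$ on $\F_j$. Equality holds on the support of $\nu_j$, since $\int K_j\,d\nu_j=r_j+s$. By (ii) and nonsingularity, this support is the whole equality set, and it consists of $r_j+1$ linearly independent points.

Let $m_j=(r_j+s)/p$ and $\xi=\sum_jm_j\nu_j$. The leading block of $I_\xi$ of order $p-1$ is block diagonal, with blocks $m_jB_j$. Its Schur complement is $\sum_im_iC_i$, which equals $m_jC_j/s$ by (i). Thus the variance function of $\xi$ on $\F_j$ is $K_j/m_j\leq p$, and $\xi$ is $D$-optimal.

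Any other $D$-optimal design has the same information matrix and is supported within the support of $\xi$. Consider the row of that matrix indexed by the first coordinate of $\R^{r_j}$. It is a linear combination of the support points in $\F_j$ alone, and by (ii) and linear independence it determines their weights.
\end{proof}

\begin{Proposition}\label{zeros}
If $q$ is a real polynomial of degree one or two and $P$ is a real polynomial of degree at most four, then $H=e^q+e^{-q}-P$ has at most eight real zeros, counted with multiplicity.
\end{Proposition}

\begin{proof}
For linear $q$, the sixth derivative of $H$ is positive. For quadratic $q$ we use the classical variation-diminishing property of the Gaussian kernel. After a change of sign of $q$ and an affine change of $x$, we have $q=\kappa+x^2$. Convolution with $e^{-x^2}$ maps $e^{y^2/2}$ to $\sqrt{2\pi}\,e^{x^2}$, and is a bijection on the polynomials of degree at most four. Therefore
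\[
e^{x^2}H(x)=\int e^{2xy}e^{-y^2}\big(\kappa_1e^{y^2/2}-\tilde P(y)\big)\,dy+e^{-\kappa},
\]
where $\kappa_1>0$ and $\deg\tilde P\leq4$. The function in parentheses has a positive sixth derivative, so it changes sign at no more than six points $y_i$. Apply the operator $\partial_x^2\prod_i(\partial_x-2y_i)$. It removes the constant and makes the integrand nonnegative and not identically zero, so the result is positive everywhere. By Rolle's theorem, each of its at most eight first-order factors lowers the number of real zeros by at most one.
\end{proof}

\subsection{Proof of Theorem \ref{trig}}

At $\theta^0$ we may take $f(x)=(\phi_1(bx)^T,\phi_2(x)^T)^T$, where
\[
\phi_1(y)=(1,\sqrt2\cos y,\ldots,\sqrt2\cos ay,\sqrt2\sin y)^T,\qquad
\phi_2(x)=\sqrt2\,(\cos jx,\sin jx)^T_{1\leq j<b}.
\]
The first vector has dimension $p_1=a+2$, and $|\phi_2|^2=2b-2$. Let $V_1$ be the span of the components of $\phi_1(bx)$.

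\medskip
\noindent\emph{Part (a).} By concavity of $\log\det$, the model $\phi_1$ on the circle has a $D$-optimal design $\nu$ that is invariant under $y\mapsto-y$ and $y\mapsto y+\pi$. Its variance function $K$ is a polynomial in $t=\cos y$, of exact degree $2a$ because $a\geq2$. Nonsingularity requires at least $a+1$ values of $t$ in the support. Each is a zero of $p_1-K$, and those in $(-1,1)$ are multiple zeros. So $p_1-K$ has exactly $a+1$ distinct zeros, including $\pm1$, and $\nu$ has $2a$ points.

Split each weight of $\nu$ equally among the $b$ solutions of $bx=y$. This gives a design $\xi^*$ with $2ab$ points that is invariant under rotation by $\pi/b$. Hence $\int e^{ilx}\,d\xi^*=0$ unless $2b$ divides $l$. It follows that $I_{\xi^*}$ is block diagonal and that its second block is the identity. The variance function of $\xi^*$ is $K(\cos bx)+2b-2\leq p$, with equality exactly on its support. So $\xi^*$ is $D$-optimal.

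Any other $D$-optimal design is supported on these points and has the same information matrix. For each of the $a+1$ levels $t$, the space $V$ contains a polynomial in $\cos bx$ that equals one at this level and zero at the others. It also contains all trigonometric polynomials of degree at most $b$, which interpolate arbitrary values at the at most $2b$ points of the level. The integrals of the products of these functions determine all the weights. This proves uniqueness.

By Lemma \ref{limit}(b), every $D$-optimal design has at least $2ab$ points when $\theta$ is near $\theta^0$. The optimal information matrix is unique, and hence continuous in $\theta$, so the variance function stays nonconstant near $\theta^0$. It is a trigonometric polynomial of degree at most $2ab$, and so has at most $2ab$ maximizers.

\medskip
\noindent\emph{Part (b), lower bound.} This is the classical bound for exact designs; see Fedorov (1972). Let $\xi_n$ be the empirical measure of $n$ independent draws from $\xi^*$. By the Cauchy--Binet formula, the expectation of $\det I_{\xi_n}$ is $\det I_{\xi^*}\prod_{j=0}^{p-1}(1-j/n)$. By concavity of the logarithm,
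\[
\sum_{j=0}^{p-1}\log\Big(1-\frac jn\Big)\geq\frac pn\sum_{j=0}^{p-1}\log\Big(1-\frac jp\Big)=\frac pn\log\frac{p!}{p^p}\geq-\frac{p^2}n.
\]
So some realization has efficiency at least $e^{-p/n}$.

\medskip
\noindent\emph{Part (b), upper bound.} Let $\xi=\{(x_l,\omega_l)\}$ have at most $n$ points and a nonsingular information matrix, with blocks $M_{11},M_{12},M_{21},M_{22}$. Put
\[
\Delta=\log\frac{\det I_{\xi^*}}{\det I_\xi},\qquad
\Delta_1=\log\frac{\det I_{\xi^*}}{\det M_{11}},\qquad
\Delta_2=\tr(M_{21}M_{11}^{-1}M_{12}).
\]
We must show that $\Delta\geq c\,ab/n-1$. By part (a), $\det I_{\xi^*}$ is the largest possible value of $\det M_{11}$, so $\Delta_1\geq0$. Also $\det I_{\xi^*}\geq1$, since a fine equally spaced design makes $M_{11}$ the identity. Apply $\log\lambda\leq\lambda-1$ to the eigenvalues of $M_{22}-M_{21}M_{11}^{-1}M_{12}$. Since $\tr M_{22}=2b-2$, this gives
\begin{equation}\label{split}
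\Delta\geq\Delta_1+\Delta_2,\qquad \Delta_1\geq0,\quad\Delta_2\geq0.
\end{equation}

We bound $\Delta_2$ using the positivity of Fej\'er kernels, a device familiar from lower bounds for exponential sums (Montgomery, 1994). The kernel is
\[
F_m(y)=\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)e^{ijy}=\frac{\sin^2(my/2)}{m\sin^2(y/2)}.
\]
Take $m=a+1$ and $y_k=(2k-1)\pi/(2m)$ for $k=1,\ldots,m$, and set
\[
\psi_k(x)=\frac{F_m(bx-y_k)+F_m(bx+y_k)}{2m},\qquad\mu_k=\int\psi_k\,d\xi.
\]
The $\psi_k$ are nonnegative, belong to $V_1$, and sum to one. Each $\mu_k$ is positive because $M_{11}$ is nonsingular.

Let $\Pi$ be the orthogonal projection onto the complex span of $V_1$ in $L^2(\xi)$. For any function $z$, the Cauchy--Schwarz inequality gives
\[
\sum_k\frac1{\mu_k}\Big|\int z\psi_k\,d\xi\Big|^2=\sum_k\frac1{\mu_k}\Big|\int(\Pi z)\psi_k\,d\xi\Big|^2\leq\|\Pi z\|^2.
\]
Moreover, $1+\Delta_2=\sum_{|j|<b}\|\Pi e^{ijx}\|^2$. Insert the factors $1-|j|/b\leq1$, and use $F_b\geq0$ and $F_b(0)=b$. We obtain
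\begin{equation}\label{fejer}
1+\Delta_2\geq\sum_k\frac1{\mu_k}\sum_{l,l'}\omega_l\omega_{l'}\psi_k(x_l)\psi_k(x_{l'})F_b(x_l-x_{l'})\geq b\sum_l\omega_l^2\sum_k\frac{\psi_k(x_l)^2}{\mu_k}.
\end{equation}

Partition $[0,\pi]$ into $m$ equal cells with midpoints $y_k$, and assign $x$ to the cell containing $\arccos(\cos bx)$. For $|y|\leq\pi/(2m)$ we have $F_m(y)\geq8m/\pi^2$. So $\psi_k(x)\geq4/\pi^2>2/5$ when $x$ is assigned to cell $k$. Call cell $k$ \emph{heavy} if $\mu_k>27/m$, and \emph{light} otherwise. There are at most $m/27$ heavy cells. Let $W$ be the total weight of the support points assigned to light cells.

Suppose first that $W\geq1/48$. The squared weights of these points sum to at least $W^2/n$. By (\ref{split}) and (\ref{fejer}),
\[
1+\Delta\geq b\cdot\frac4{25}\cdot\frac m{27}\cdot\frac1{48^2n}\geq10^{-6}\,\frac{ab}n.
\]

Suppose next that $W<1/48$. Cut each heavy cell into nine equal parts. Let $\mathcal{E}\subset\R^{p_1}$ be spanned by the last coordinate vector and by the values of $\phi_1$ at the midpoints of these parts. Since $m\geq3$, its dimension $r$ satisfies $1\leq r\leq1+m/3\leq p_1/2$. If $x$ is assigned to a heavy cell, the squared distance from $\phi_1(bx)$ to $\mathcal{E}$ is at most
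\[
2\Big(\frac\pi{18m}\Big)^2\sum_{j=1}^aj^2\leq\frac{\pi^2m}{486}<\frac{p_1}{48}.
\]
For every $x$ we have $|\phi_1(bx)|^2\leq2p_1$. So the compression of $M_{11}$ to $\mathcal{E}$ has trace at most $2p_1$, and its compression to $\mathcal{E}^\perp$ has trace at most $p_1/48+2p_1W\leq p_1/16$. By Fischer's inequality and the inequality of arithmetic and geometric means,
\[
\det M_{11}\leq\Big(\frac{2p_1}r\Big)^r\Big(\frac{p_1}{16(p_1-r)}\Big)^{p_1-r}\leq4^{p_1/2}\,8^{-p_1/2}=2^{-p_1/2}.
\]
Here we used that $(2p_1/r)^r$ increases in $r$ for $r\leq p_1/2$. Since $n\geq b$, we get $\Delta\geq\Delta_1\geq(p_1/2)\log2\geq ab/(3n)$. In both cases the claim holds with $c=10^{-6}$. \qed

\subsection{Proofs of Theorems \ref{poisson} and \ref{binary}}

\noindent\emph{Theorem \ref{binary}.} Let $q=\Lambda T_d$. Let $\ell_1,\ldots,\ell_d$ be the Lagrange basis of degree $d-1$ at the zeros $x_1,\ldots,x_d$ of $T_d$. We may take $f=\sqrt{w(q)}\,(\ell_1,\ldots,\ell_d,q)^T$.

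Where $|q|$ is large, $f$ is small, uniformly in $\Lambda$. Where $q$ is bounded, $x$ is within $O(1/\Lambda)$ of some $x_j$, and $\ell_i(x)\to\delta_{ij}$. Every fixed value of $q$ is attained near every $x_j$ once $\Lambda$ is large. So as $\Lambda\to\infty$, the set $f(\X)$ converges in the Hausdorff metric to a union, embedded as in Section 6.1, of $J=d$ copies of
\[
\{\sqrt{w(t)}\,(1,t):t\in\R\}\cup\{0\}.
\]
Use the same $\nu_j$ on every copy, so that condition (i) of Proposition \ref{glue} holds. We have $K_j=wQ$ with $Q$ quadratic. The function $(1+s)v-Q$ is nonnegative on $\R$ and has a positive fourth derivative, so it has at most two distinct zeros. This is condition (ii). The limit problem thus has a unique $D$-optimal design, with $2d$ points. Lemma \ref{limit}(b) and Theorem \ref{gap} give the first two claims.

For the logit link with $d=2$, it remains to show that $N(\theta)\leq4$. Constant $q$ is covered by Lemma \ref{upper}(b). Otherwise, by Lemma \ref{upper}(a), it suffices to count the zeros in $[-1,1]$ of a function $H=v(q)-P$ that is nonnegative there, where $\deg P\leq4$. Interior zeros are multiple. Since $H(x)\to\infty$ as $|x|\to\infty$, a simple zero at an endpoint forces another zero beyond that endpoint. So $n$ distinct zeros in $[-1,1]$ give at least $2n$ real zeros counted with multiplicity, and $n\leq4$ by Proposition \ref{zeros}. \qed

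\medskip
\noindent\emph{The lower bound for $D$-optimal designs in Theorem \ref{poisson}.} The polynomial $1-T_d$ has $J_0$ double zeros in $(-1,1)$ and $J_1$ simple zeros at endpoints. Here $2J_0+J_1=d$, with $J_1=1$ for odd $d$ and $J_1=2$ for even $d$. Denote the distinct zeros by $x_1,\ldots,x_J$.

Put $t=\Lambda(1-T_d(x))$ and $q=-t$. Fix a real number $\beta$, to be chosen below. For large $\Lambda$, let $U$ be the point near $1$ at which $t=\beta$. Take $\X=[-U,U]$ for even $d$ and $\X=[-1,U]$ for odd $d$.

Use the Hermite basis of the polynomials of degree less than $d$ at these zeros. It consists of polynomials $H_j$ dual to the values at all $x_j$, and polynomials $\tilde H_j$ dual to the derivatives at the interior $x_j$. For interior $x_j$, put $\kappa_j=-T_d''(x_j)/2>0$. The components of $f$ may be taken to be
\[
e^{-t/2}H_j,\qquad e^{-t/2}\sqrt{\Lambda\kappa_j}\,\tilde H_j,\qquad e^{-t/2}t.
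\]
Each $\tilde H_j$ vanishes at every $x_i$, so $\tilde H_j=O(|1-T_d|^{1/2})$ on $\X$. Hence $f=O(e^{-t/2}(1+|t|))$, uniformly in $\Lambda$.

Where $t$ is bounded, there are two possibilities. The point $x$ may be within $O(\Lambda^{-1/2})$ of an interior zero $x_i$. With $y=\sqrt{\Lambda\kappa_i}\,(x-x_i)$, we then have $t=y^2+o(1)$ and $\sqrt{\Lambda\kappa_j}\,\tilde H_j=\delta_{ij}y+o(1)$. Otherwise $x$ is within $O(1/\Lambda)$ of an endpoint zero $x_i$, and all $\sqrt\Lambda\,\tilde H_j$ tend to zero. In both cases $H_j=\delta_{ij}+o(1)$. So $f(\X)$ converges in the Hausdorff metric to a union, embedded as in Section 6.1, of $J_0$ and $J_1$ copies, respectively, of
\[
\F^{\rm int}=\{e^{-y^2/2}(1,y,y^2):y\in\R\}\cup\{0\},\qquad
\F^{\beta}=\{e^{-t/2}(1,t):t\geq\beta\}\cup\{0\}.
\]

Use one design $\nu_j$ for all copies of each kind. The logarithm of the criterion defining $\nu_j$ is concave, so the design on $\F^{\rm int}$ can be taken symmetric in $y$. The map $(\rho,\tau)\mapsto e^{-\beta/2}(\rho,\tau+\beta\rho)$ carries $\F^0$ onto $\F^\beta$, preserves maximizers of the criterion, and multiplies $C_j$ by $e^{-\beta}$. We can therefore choose $\beta$ so that condition (i) of Proposition \ref{glue} holds.

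On either kind of set, $K_j=e^{-t}Q(t)$ with $Q$ quadratic, where $t=y^2$ on $\F^{\rm int}$. The function $(r_j+s)e^t-Q(t)$ has at most three real zeros counted with multiplicity, and is nonnegative on the half-line over which $t$ ranges. Its zeros there are thus at most the endpoint and one other point. These correspond to at most three points of $\F^{\rm int}$ and at most two of $\F^\beta$, which is condition (ii).

The limit problem therefore has a unique $D$-optimal design, with $3J_0+2J_1=\lfloor3d/2\rfloor+1$ points. By Lemma \ref{limit}(b), every $D$-optimal design has at least this many points for large $\Lambda$. Fix such a $\Lambda$ and map $\X$ affinely onto $[-1,1]$. A second application of Lemma \ref{limit}(b) gives the open set of parameter values. \qed

\section*{References}
\begin{description}
\item Braess, D. and Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. \emph{Ann. Statist.} 35, 772--792.
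\item de la Garza, A. (1954). Spacing of information in polynomial regression. \emph{Ann. Math. Statist.} 25, 123--130.
\item Dette, H., Liu, X., and Yue, R.-X. (2020). Design admissibility and de la Garza phenomenon in multi-factor experiments. arXiv:2003.09493.
\item Dette, H. and Melas, V. B. (2011). A note on the de la Garza phenomenon for locally optimal designs. \emph{Ann. Statist.} 39, 1266--1281.
\item Dette, H. and Schorning, K. (2013). Complete classes of designs for nonlinear regression models and principal representations of moment spaces. \emph{Ann. Statist.} 41, 1260--1267.
\item Fang, X. and Hedayat, A. S. (2008). Locally $D$-optimal designs based on a class of composed models resulted from blending Emax and one-compartment models. \emph{Ann. Statist.} 36, 428--444.
\item Fedorov, V. V. (1972). \emph{Theory of Optimal Experiments}. Academic Press.
\item Ford, I., Torsney, B., and Wu, C. F. J. (1992). The use of a canonical form in the construction of locally optimal designs for nonlinear problems. \emph{J. Roy. Statist. Soc. Ser. B} 54, 569--583.
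\item Karlin, S. and Studden, W. J. (1966). Optimal experimental designs. \emph{Ann. Math. Statist.} 37, 783--815.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.
\item Montgomery, H. L. (1994). \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}. American Mathematical Society.
\item Pukelsheim, F. (2006). \emph{Optimal Design of Experiments}. SIAM.
\item Schwabe, R. (1996). \emph{Optimum Designs for Multi-Factor Models}. Springer.
\item Wu, H.-P. and Stufken, J. (2014). Locally $\phi_p$-optimal designs for generalized linear models with a single-variable quadratic polynomial predictor. \emph{Biometrika} 101, 365--375.
\item Yang, M. (2010). On the de la Garza phenomenon. \emph{Ann. Statist.} 38, 2499--2524. Numbering follows arXiv:0912.3861.
\item Yang, M. and Stufken, J. (2009). Support points of locally optimal designs for nonlinear models with two parameters. \emph{Ann. Statist.} 37, 518--541.
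\item Yang, M. and Stufken, J. (2012). Identifying locally optimal designs for nonlinear models: A simple extension with profound consequences. \emph{Ann. Statist.} 40, 1665--1681.
\item Yang, M., Zhang, B., and Huang, S. (2011). Optimal designs for generalized linear models with multiple design variables. \emph{Statist. Sinica} 21, 1415--1430.
\end{description}

\end{document}
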